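\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{remark}{\textbf{Remark}}

\newcommand{\xA}{\mathcal{A}}
\newcommand{\xF}{\mathcal{F}}
\newcommand{\xa}{\mathbf{a}}
\newcommand{\aX}{\overline{X}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A Sample-Path Proof of the Logarithmic Bound for Stochastic
Water-Filling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Water-filling divides a power budget among parallel channels so that
their combined rate is as large as possible. When the channels are
random and their statistics are unknown, the division has to be
learned. Gai and Krishnamachari proposed the bandit policy CWF2 for
this task, and proved that its expected number of non-optimal
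allocations is logarithmic in time. We give a simpler, self-contained
proof of their theorem. We write down one random variable $W$ and show
that, on every sample path and for every horizon, the number of
non-optimal allocations is at most $W$ plus their logarithmic term.
Probability is used only to show that $\E[W]\le\pi^2N/3$, where $N$ is
the number of channels. The proof needs no auxiliary counters, no good
and bad events, no tail inequality and no separate charge for
initialization. It gives the original leading term with a smaller
additive constant.
\end{abstract}

\section{Introduction}\label{sec:intro}

A transmitter with several parallel channels has to decide how much of
its power each one receives. If the gain-to-noise ratios are known,
water-filling gives the answer. If they are random with unknown means,
and can be measured only on channels that receive power, the
transmitter faces a combinatorial multi-armed bandit whose arms are the
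power allocations.

Gai and Krishnamachari~\cite{GK} formulated this problem and gave two
policies for it. CWF1 aims at the expected sum-rate, and its bound is
stated there without proof. CWF2 aims at the sum-pseudo-rate, which is
the sum-rate evaluated at the mean gain-to-noise ratios. The theorem
proved in that paper~\cite[Theorem~2]{GK} concerns the number
$T_{non}(n)$ of non-optimal allocations that CWF2 makes in $n$ slots:
\begin{equation}\label{equ:GK}
 \E[T_{non}(n)]\le\frac{N(L+1)\ln n}{B_{\min}^2}+N+\frac{\pi^2}{3}LN.
\end{equation}
Here $N$ is the number of channels, $L$ bounds the number used at once,
and $B_{\min}$ is the estimation accuracy that the instance demands.

The usual way to prove a bound of this kind is to ask, slot by slot,
how likely it is that a confidence interval fails, and then to add up
the answers. We instead give a formula for a time $W$ after which no
interval ever fails. The formula is a sum of nonnegative terms, and the
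intervals are valid after $W$ because each term is at most the sum.
Writing off the slots up to $W$ leaves a deterministic counting
problem. This proves (\ref{equ:GK}) under the original hypotheses, with
$\pi^2N/3$ in place of its last two terms.

\section{Related Work}\label{sec:related}

The proof in~\cite{GK} extends the analysis of UCB1 by Auer,
Cesa-Bianchi and Fischer~\cite{Auer}. It charges mistakes to auxiliary
counters, takes a union bound over as many as $2L$ sample sizes
jointly, and splits each resulting event into three.

Later work on combinatorial bandits found a shorter route. Chen, Wang
and Yuan~\cite{CWY}, for non-linear rewards, and Kveton \emph{et
al.}~\cite{Kveton}, for linear rewards, use one event per slot, on
which all confidence intervals hold. Their policies differ from CWF2,
but their argument adapts to it, and this adaptation is the simplest
earlier route to (\ref{equ:GK}) that we know. Steps (2) and (3) of our
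proof are its deterministic part, with subadditivity used as
in~\cite{GK}; we claim no novelty for them.
Krishnamurthy~\cite{Krishnamurthy} reduces several optimistic policies
to a single good event. His theorem assumes radii tuned to the horizon,
whereas those of CWF2 depend on the current slot.

Sample-path bounds with a random additive constant also have
precedents. Cowan and Katehakis~\cite{Cowan} prove such bounds for
other index policies, with constants that are almost surely finite by
the strong law of large numbers. For (\ref{equ:GK}) the constant must
also have a small mean. Controlling a whole path by one integrable
functional of it is an idea we take from Garsia, Rodemich and
Rumsey~\cite{GRR}. To bound the mean we use Hoeffding's
lemma~\cite{Hoeffding} and a textbook Gaussian
integration~\cite[Ch.~2]{Wainwright}, which also underlies the method
of mixtures in bandit analysis~\cite{APS}. Both are derived below. Our
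contribution is the explicit variable $W$ and the proof built on it,
which we have not seen elsewhere.

\section{Problem Formulation}\label{sec:formulation}

We use the model of~\cite{GK}. In slot $t$, channel
$i\in\{1,\dots,N\}$ has gain-to-noise ratio $X_i(t)\in[0,1]$, with
unknown mean $\theta_i$. The vectors $(X_1(t),\dots,X_N(t))$ are i.i.d.
over time, and their coordinates may be dependent.

Power allocations $\xa=(a_1,\dots,a_N)$, with $a_i\ge0$, come from a
finite set $\xF$. Write $\xA_\xa=\{i:a_i\ne0\}$ for the channels that
$\xa$ uses. Every channel is used by some allocation. A policy chooses
$\xa(t)$ from its earlier observations, possibly with independent
randomization, and then sees $X_i(t)$ for $i\in\xA_{\xa(t)}$.

The rate of channel $i$ is $f_i(a_i,X_i(t))$. Each function
$x\mapsto f_i(a_i,x)$ is continuous, increasing and subadditive on
$[0,\infty)$, and vanishes at $0$. An example is $\log(1+a_ix)$. The
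sum-pseudo-rate of $\xa$ is
\[
 r_\xa=\sum_{i\in\xA_\xa}f_i(a_i,\theta_i).
\]
Let $\xa^*$ attain its maximum $r^*$ over $\xF$. Slot $t$ is a
\emph{mistake} if $r_{\xa(t)}<r^*$, and $T_{non}(n)$ counts the
mistakes in slots $1,\dots,n$. We may assume that some allocation is
non-optimal, and set
$\delta_{\min}=\min_{\xa:\,r_\xa<r^*}(r^*-r_\xa)$.

Let $L\ge1$ be either $\max_\xa|\xA_\xa|$ or $N$, and define
\begin{equation}\label{equ:B}
\begin{split}
 B_i(a_i)&=\inf\Big\{x\ge0:\ f_i(a_i,x)\ge\frac{\delta_{\min}}{2L}\Big\},\\
 B_{\min}&=\min_{\xa\in\xF}\ \min_{i\in\xA_\xa}B_i(a_i).
\end{split}
\end{equation}
By continuity, $B_i(a_i)$ is positive and is the root of
$f_i(a_i,x)=\delta_{\min}/(2L)$, which is how~\cite{GK} defines it.
The infimum also covers the degenerate cases: it is the smallest root
if there are several, and $\infty$ if there is none.

\section{Online Learning for the Sum-Pseudo-Rate}\label{sec:main}

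\subsection{The Policy}

Algorithm~\ref{alg:cwf2} recalls CWF2. At the start of slot $t$, let
$m_i$ be the number of observations of channel $i$ so far, and let
$\aX_i$ be their average. The radius of channel $i$ is
$C_i=\sqrt{(L+1)\ln t/m_i}$, and the index of an allocation is
\[
 U(\xa)=\sum_{i\in\xA_\xa}\big(f_i(a_i,\aX_i)+f_i(a_i,C_i)\big).
\]
The dependence of these quantities on $t$ is left implicit.

\begin{algorithm}[ht]
\caption{CWF2 (Gai and Krishnamachari~\cite{GK})}\label{alg:cwf2}
\begin{algorithmic}[1]
\For{$t=1,2,\dots$}
  \If{$t\le N$}
    \State Choose some $\xa(t)\in\xF$ that uses channel $t$;
  \Else
    \State Choose some $\xa(t)\in\xF$ that maximizes $U$;
  \EndIf
  \State Update $\aX_i$ and $m_i$ for every $i\in\xA_{\xa(t)}$;
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of Regret}

Let $J_{i,m}$ be $1$ if channel $i$ is observed at least $m$ times in
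the whole run, and $0$ otherwise. When $J_{i,m}=1$, let $S_{i,m}$ be
the sum of its first $m$ observed values minus $m\theta_i$; otherwise
let $S_{i,m}=0$. Define
\begin{equation}\label{equ:W}
 W=\sum_{i=1}^N\sum_{m=1}^\infty\frac{J_{i,m}}{m^2}
   \exp\Big(\frac{3S_{i,m}^2}{2m}\Big).
\end{equation}
The next lemma contains all the probability that we need.

\begin{lemma}\label{lem:W}
Under any policy, $\E[W]\le\pi^2N/3$.
\end{lemma}

\begin{IEEEproof}
Fix a channel and drop its subscript. The function
$\psi(\lambda)=\ln\E[e^{\lambda(X(t)-\theta)}]$ has
$\psi(0)=\psi'(0)=0$. Its second derivative is the variance of an
exponentially tilted distribution on $[0,1]$, and so is at most $1/4$.
Hence $\psi(\lambda)\le\lambda^2/8$ for all real $\lambda$, which is
Hoeffding's lemma.

Let $\tau$ be the slot of the $m$-th observation, with $\tau=\infty$ if
there is none. The variable $\mathbf{1}_{\{\tau=t\}}e^{\lambda S_{m-1}}$
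is determined before $X(t)$ is drawn, so
\begin{align*}
 \E[J_me^{\lambda S_m}]
 &=e^{\psi(\lambda)}\sum_{t\ge1}
   \E[\mathbf{1}_{\{\tau=t\}}e^{\lambda S_{m-1}}]\\
 &\le e^{\lambda^2/8}\,\E[J_{m-1}e^{\lambda S_{m-1}}]
  \le e^{m\lambda^2/8},
\end{align*}
by induction from $J_0=1$ and $S_0=0$.

Now take $\lambda=G\sqrt{3/m}$, where $G$ is an independent standard
Gaussian. Since $\E[e^{uG}]=e^{u^2/2}$, averaging over $G$ by Tonelli's
theorem gives
\[
 \E\big[J_me^{3S_m^2/(2m)}\big]\le\E\big[e^{3G^2/8}\big]=2.
\]
Thus $\E[W]\le2N\sum_{m\ge1}m^{-2}=\pi^2N/3$.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
Under CWF2, on every sample path and for every $n\ge1$,
\begin{equation}\label{equ:path}
 T_{non}(n)\le\frac{N(L+1)\ln n}{B_{\min}^2}+W.
\end{equation}
Consequently
\begin{equation}\label{equ:mean}
 \E[T_{non}(n)]\le\frac{N(L+1)\ln n}{B_{\min}^2}+\frac{\pi^2}{3}N,
\end{equation}
and in particular (\ref{equ:GK}) holds.
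\end{theorem}

\begin{IEEEproof}
Put $\ell=(L+1)\ln n/B_{\min}^2$. At most $W$ slots have $t\le W$, so
it is enough to show that at most $N\ell$ slots with $W<t\le n$ are
mistakes. We do this in three steps.

\textit{(1) After time $W$, every estimate is within its radius.}
The terms of (\ref{equ:W}) with $m=1$ show that $W\ge N$. A slot $t>W$
is therefore past the initialization, and $1\le m_i<t$ for all $i$.
Each term of (\ref{equ:W}) is at most $W$, so
\[
 \exp\big(\tfrac32m_i(\aX_i-\theta_i)^2\big)\le m_i^2W\le t^3.
\]
Taking logarithms, $|\aX_i-\theta_i|\le\sqrt{2\ln t/m_i}\le C_i$.

\textit{(2) A mistake with $W<t\le n$ uses a channel with
$m_i\le\ell$.}
By step (1), monotonicity and subadditivity,
$|f_i(a_i,\aX_i)-f_i(a_i,\theta_i)|\le f_i(a_i,C_i)$ for every channel
and power level. Applying this to $\xa^*$ and to the chosen allocation
$\xa=\xa(t)$ gives
\begin{equation}\label{equ:chain}
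 r^*\le U(\xa^*)\le U(\xa)\le r_\xa+2\sum_{i\in\xA_\xa}f_i(a_i,C_i).
\end{equation}
For a mistake, the last sum is thus at least $\delta_{\min}/2$. It has
at most $L$ terms, so $f_i(a_i,C_i)\ge\delta_{\min}/(2L)$ for some
$i\in\xA_\xa$. By (\ref{equ:B}), $C_i\ge B_{\min}$, and hence
$m_i\le\ell$.

\textit{(3) There are at most $N\ell$ such slots.}
Label each with the pair $(i,m_i)$ found in step (2). Using channel $i$
increases $m_i$, so no label occurs twice. Since $1\le m_i\le\ell$,
there are at most $N\ell$ labels.

This proves (\ref{equ:path}), and Lemma~\ref{lem:W} gives
(\ref{equ:mean}).
\end{IEEEproof}

\begin{remark}
$W$ does not depend on $n$. By Markov's inequality, with probability at
least $1-\epsilon$, the bound (\ref{equ:path}) holds for all $n$ at
once with $\pi^2N/(3\epsilon)$ in place of $W$.
\end{remark}

\begin{remark}
Let $\Delta_{\min}$ and $\Delta_{\max}$ be the smallest and largest
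positive gaps in the expected sum-rate
$\E[\sum_{i\in\xA_\xa}f_i(a_i,X_i)]$. Suppose, as
in~\cite[Remark~4]{GK}, that every maximizer of $r_\xa$ also maximizes
this objective. Then only mistakes contribute to the regret, which is
at most $\Delta_{\max}$ times the right side of (\ref{equ:mean}).
\end{remark}

\begin{remark}
The method also applies to CWF1, provided that the rates lie in
$[0,1]$. That policy has the same initialization and then maximizes
$\sum_{i\in\xA_\xa}(\overline{Y}_{i,a_i}+C_i)$, where
$\overline{Y}_{i,a_i}$ averages $f_i(a_i,X_i)$ over all observations of
channel $i$. Form $W$ from the variables $f_i(a_i,X_i)$, summing over
the $M$ pairs of a channel and a nonzero power level. Then $W\ge N$,
$\E[W]\le\pi^2M/3$, and (\ref{equ:chain}) holds for expected sum-rates
with $C_i$ in place of $f_i(a_i,C_i)$. The regret is therefore at most
\[
 \Big[\frac{4L^2(L+1)N\ln n}{\Delta_{\min}^2}
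      +\frac{\pi^2}{3}M\Big]\Delta_{\max}.
\]
This differs in its normalization and additive term from the unproved
statement~\cite[Theorem~1]{GK}, which we do not claim.
\end{remark}

\section{Comparison with Earlier Proofs}\label{sec:comparison}

Relative to~\cite{GK}, the counters, the joint union bound over sample
sizes and the three-way split have all disappeared.

The argument of~\cite{CWY,Kveton} is the closer comparison. It
separates three kinds of slots: those of the initialization, those in
which an interval fails, and those that use a rarely observed channel.
For the second kind it defines an event in each slot, bounds its
probability by applying a tail inequality to every channel and sample
size, and sums over time. The deterministic analysis is then run on the
complements of these events.

In our proof the first two kinds of slots lie in the single initial
segment $t\le W$. No failure probability is estimated. The double
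series over slots and sample sizes becomes the single series
$\sum m^{-2}$, and the sum defining $W$ does the work of the union
bound. The two halves of the proof are also independent:
Lemma~\ref{lem:W} involves no radius, horizon or rate function, and
(\ref{equ:path}) holds for arbitrary sequences of channel values.

The earlier argument is already short, so the saving over it is mainly
in cases and structure rather than in lines. That argument can also
lower the additive constant in (\ref{equ:GK}), and we regard the
constant in (\ref{equ:mean}) only as a by-product.

\section{Conclusion}\label{sec:conclusion}

We have derived the theorem of Gai and Krishnamachari on CWF2 from one
sample-path inequality and one expectation. The rate functions enter
only in step (2). The same variable $W$ can therefore be used for any
policy that observes i.i.d. values in $[0,1]$ and has confidence radii
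of at least $\sqrt{2\ln t/m_i}$, including UCB1.

\begin{thebibliography}{10}

\bibitem{GK}
Y.~Gai and B.~Krishnamachari, ``Online learning algorithms for
stochastic water-filling,'' arXiv:1109.2088, 2011.

\bibitem{Auer}
P.~Auer, N.~Cesa-Bianchi, and P.~Fischer, ``Finite-time analysis of the
multiarmed bandit problem,'' \emph{Machine Learning}, vol.~47,
pp.~235--256, 2002.

\bibitem{CWY}
W.~Chen, Y.~Wang, and Y.~Yuan, ``Combinatorial multi-armed bandit:
General framework and applications,'' in \emph{Proc. ICML}, 2013,
pp.~151--159. Extended version with Q.~Wang: arXiv:1407.8339.

\bibitem{Kveton}
B.~Kveton, Z.~Wen, A.~Ashkan, and C.~Szepesv\'ari, ``Tight regret
bounds for stochastic combinatorial semi-bandits,'' in \emph{Proc.
AISTATS}, 2015, arXiv:1410.0949.

\bibitem{Krishnamurthy}
V.~Krishnamurthy, ``Why most optimism bandit algorithms have the same
regret analysis: A simple unifying theorem,'' arXiv:2512.18409, 2025.

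\bibitem{Cowan}
W.~Cowan and M.~N. Katehakis, ``Asymptotic behavior of
minimal-exploration allocation policies: Almost sure, arbitrarily slow
growing regret,'' arXiv:1505.02865, 2015.

\bibitem{GRR}
A.~M. Garsia, E.~Rodemich, and H.~Rumsey, Jr., ``A real variable lemma
and the continuity of paths of some Gaussian processes,'' \emph{Indiana
Univ. Math. J.}, vol.~20, pp.~565--578, 1970.

\bibitem{Hoeffding}
W.~Hoeffding, ``Probability inequalities for sums of bounded random
variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30,
1963.

\bibitem{Wainwright}
M.~J. Wainwright, \emph{High-Dimensional Statistics: A Non-Asymptotic
Viewpoint}. Cambridge University Press, 2019.

\bibitem{APS}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari, ``Improved algorithms
for linear stochastic bandits,'' in \emph{Advances in Neural
Information Processing Systems}, vol.~24, 2011.

\end{thebibliography}

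\end{document}
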